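\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\bm Y}

\title{A short proof of the validity of a test for counting sequences\\
of integer-valued autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer-valued autoregressive (INAR) model is built from counting sequences and a disturbance process, whose distributions have to be specified. Goto and Fujimori proposed to check this specification by comparing estimated variances with the variances implied by the estimated means. They showed that their test has asymptotically correct size and is consistent. For the least squares estimators, their argument passes through a general theory of M-estimation and assumes eighth moments. We give a short direct proof, which rests on one exact linear identity and one moment inequality. It needs only fourth moments, without which the asymptotic variance does not exist, and it removes a non-singularity assumption. We also give a short proof of their general theorem on M-estimators, under an envelope condition which is implicit in the original proof and which we show cannot be omitted.
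\end{abstract}

\tableofcontents

\section{Introduction}

A series of counts cannot follow an ordinary autoregression, because multiplication by a real coefficient does not preserve the integers. The INAR model of \citet{mckenzie85} and \citet{aa87} replaces this multiplication by a random sum of Bernoulli variables, called a counting sequence. \citet{latour97} allowed general counting sequences, and \citet{kc24} review inference for the resulting class of models.

With this freedom comes the question of whether the chosen distributions fit the data. In the usual families of count distributions, the variance is a known function of the mean. \citet{gf23}, henceforth GF, used this fact to construct a Wald test. Their main result is that the statistic is asymptotically chi-square under the null hypothesis and that the test is consistent (GF, Theorems 3.1 and 3.2). The work lies in supplying what these theorems need: the joint asymptotic normality of the estimated means and variances (GF, Lemma 3.1) and a consistent estimator of the asymptotic variance (GF, Remark 3.2). GF deduce the former from a theorem on two-step M-estimators with twenty-five regularity conditions (GF, Theorem A.1). The proof of that theorem uses two theorems of \citet{gf22}, a covering argument, a Taylor expansion and a Lindeberg condition. For the latter they appeal to a uniform law of large numbers.

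The present paper proves the main result, together with both inputs, without these tools. Two observations suffice. First, the estimation error solves a block triangular linear system \emph{exactly}, and the right-hand side is an average of martingale differences. Strong consistency and asymptotic normality of both estimators are read off from this one identity. Second, given the past, the prediction error is a sum of independent centered variables, so its conditional fourth moment is only quadratic in the past counts. This one inequality provides all the integrability that is needed, and it lowers the moment assumption from eight to four.

Several earlier works are close to ours. Conditional least squares is due to \citet{kn78}. The regression of squared residuals was analyzed by \citet{nq80,nq81} for random coefficient autoregressions. The idea that residuals may asymptotically replace the true errors comes from there, and our identity is an exact form of it. \citet{winnicki91} studied these variance estimators for branching processes with immigration, which is the case $p=1$, and we claim no novelty for their limit law in that case. The finiteness of the moments of the process is also known \citep{dt19,kw20}; we include a brief drift argument for completeness. \citet{ag24} test restrictions of the same type by a Gaussian quasi-likelihood, again through general M-estimation theory. Our Appendix uses the consistency argument of \citet{wald49} in the form given by \citet{hess96} and \citet{chs03}, and the stacking of estimating equations from \citet{newey84}.

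Section \ref{sec:pre} recalls the model and the test. Section \ref{sec:test} derives the size and consistency of the test for arbitrary asymptotically normal estimators. Section \ref{sec:est}, the core of the paper, treats the least squares estimators. The Appendix deals with general M-estimators and is not used in the main text. The statistic is unchanged, so we refer to GF for simulations and data analysis.

\section{Preliminary}\label{sec:pre}

We consider the generalized INAR($p$) model
\begin{equation}\label{model}
Z_t=\sum_{i=1}^p\sum_{j=1}^{Z_{t-i}}W_{i,t,j}+\epsilon_t,\qquad t\in\mathbb Z.
\end{equation}
The variables $W_{i,t,j}$ and $\epsilon_t$ are mutually independent and take non-negative integer values. Those with time index $t$ are independent of $\F_{t-1}:=\sigma(Z_s,\,s\le t-1)$. The law of $W_{i,t,j}$ depends only on $i$ and has mean $\mu_i$ and variance $\sigma_i^2$. The $\epsilon_t$ have a common law with mean $\mu_\epsilon$ and variance $\sigma_\epsilon^2$. As in GF, the polynomial $1-\sum_i\mu_iz^i$ has no zero in the closed unit disc, so that $\rho:=\sum_i\mu_i<1$, and $\{Z_t\}$ is the strictly stationary and ergodic solution \citep{latour97}. Put
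\[
\bm\mu_0:=(\mu_1,\dots,\mu_p,\mu_\epsilon)^\top,\quad
\bm\theta_0:=(\sigma_1^2,\dots,\sigma_p^2,\sigma_\epsilon^2)^\top,\quad
\Y_{t-1}:=(Z_{t-1},\dots,Z_{t-p},1)^\top.
\]
Then
\begin{equation}\label{cond}
\E(Z_t\mid\F_{t-1})=\bm\mu_0^\top\Y_{t-1},\qquad
{\rm Var}(Z_t\mid\F_{t-1})=\bm\theta_0^\top\Y_{t-1}.
\end{equation}
GF take the conditional variance to be bounded away from zero. We assume only that it is not almost surely zero.

Let $\bm\kappa(\bm\mu_0):=(\kappa_1(\mu_1),\dots,\kappa_p(\mu_p),\kappa_\epsilon(\mu_\epsilon))^\top$, where each component expresses the variance of a target distribution through its mean. For instance, this function is $\mu(1-\mu)$ for the Bernoulli family and $\mu$ for the Poisson family. The testing problem is
\[
H_0:\ \bm\kappa(\bm\mu_0)=\bm\theta_0\qquad\text{against}\qquad
K_0:\ \bm\kappa(\bm\mu_0)\ne\bm\theta_0.
\]
Write $\bm\beta:=(\bm\mu^\top,\bm\theta^\top)^\top$ and $\bm\gamma(\bm\beta):=\bm\kappa(\bm\mu)-\bm\theta$. Given an estimator $\hat{\bm\beta}_n$ of $\bm\beta_0$ and a random matrix $\widehat{\bm W}$, the statistic of GF is
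\[
T_n:=n\,\bm\gamma(\hat{\bm\beta}_n)^\top\widehat{\bm W}^{-1}\bm\gamma(\hat{\bm\beta}_n).
\]
The test at level $\phi\in(0,1)$ rejects $H_0$ when $T_n$ is at least the $(1-\phi)$-quantile of $\chi^2_{p+1}$. Statistics may be given any value when their defining formulas do not make sense.

We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and $\Pn a:=n^{-1}\sum_t a_t$. The sum runs over $p<t\le n$ in Section \ref{sec:main} and over $1\le t\le n$ in the Appendix. We use two classical limit theorems, in which $a_t$ and $\bm s_t$ are fixed measurable functions of $(Z_t,Z_{t-1},\dots)$.
\begin{itemize}
\item[(T1)] If $\E a_t^+<\infty$, then $\Pn a\to\E a_t\in[-\infty,\infty)$ a.s. This is the ergodic theorem.
\item[(T2)] If $\E(\bm s_t\mid\F_{t-1})=\bm0$ and $\E|\bm s_t|^2<\infty$, then $\sqrt n\,\Pn\bm s\Rightarrow N(\bm0,\E\bm s_t\bm s_t^\top)$. This is the theorem of \citet{billingsley61}, applied to each linear combination of the coordinates.
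\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Asymptotic properties of the test}\label{sec:test}

We begin with the reduction of the testing problem to an estimation problem, which is the usual argument for Wald statistics.

\begin{theorem}\label{thm:test}
Let $\sqrt n(\hat{\bm\beta}_n-\bm\beta_0)\Rightarrow N(\bm0,\bm V)$ with $\bm V$ non-singular, and let $\bm\kappa$ be differentiable at $\bm\mu_0$ with Jacobian matrix $\bm K$. Put $\bm D:=(\bm K,\,-{\rm Id})$, and suppose that $\widehat{\bm W}\to\bm W:=\bm D\bm V\bm D^\top$ in probability.
\begin{itemize}
\item[\rm(i)] Under $H_0$, $T_n\Rightarrow\chi^2_{p+1}$, so the test has asymptotic size $\phi$.
\item[\rm(ii)] Under $K_0$, $T_n\to\infty$ in probability, so the power tends to one.
\end{itemize}
\end{theorem}

\begin{proof}
The block $-{\rm Id}$ gives $\bm D$ full row rank, so $\bm W$ is positive definite. Since $\bm D$ is the derivative of $\bm\gamma$ at $\bm\beta_0$,
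\[
\sqrt n\{\bm\gamma(\hat{\bm\beta}_n)-\bm\gamma(\bm\beta_0)\}
=\bm D\sqrt n(\hat{\bm\beta}_n-\bm\beta_0)+o_p(1)\Rightarrow N(\bm0,\bm W).
\]
Under $H_0$ we have $\bm\gamma(\bm\beta_0)=\bm0$, and Slutsky's lemma gives (i). Under $K_0$ we have $T_n/n\to\bm\gamma(\bm\beta_0)^\top\bm W^{-1}\bm\gamma(\bm\beta_0)>0$ in probability, which gives (ii).
\end{proof}

\begin{remark}
Theorem \ref{thm:test} contains Theorems 3.1 and 3.2 of GF, which also require $\bm K$ to be non-singular. That requirement excludes binomial thinning with $\mu_i=1/2$, one of the cases in their simulations.
\end{remark}

\subsection{The least squares estimators}\label{sec:est}

We now supply the estimators that Theorem \ref{thm:test} asks for. Inside $\Pn$ we drop time indices and write $\Y$ for $\Y_{t-1}$. With $\bm G_n:=\Pn(\Y\Y^\top)$, the conditional least squares estimators and the residuals are
\begin{equation}\label{cls}
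\hat{\bm\mu}_n:=\bm G_n^{-1}\Pn(Z\Y),\qquad
\hat e_t:=Z_t-\hat{\bm\mu}_n^\top\Y_{t-1},\qquad
\hat{\bm\theta}_n:=\bm G_n^{-1}\Pn(\hat e^2\Y).
\end{equation}
Put $e_t:=Z_t-\bm\mu_0^\top\Y_{t-1}$, $v_t:=\bm\theta_0^\top\Y_{t-1}$, $\bm G:=\E(\Y_{t-1}\Y_{t-1}^\top)$, and
\[
\bm J:=\begin{pmatrix}\bm G&\bm0\\ \bm0&\bm G\end{pmatrix},\qquad
\bm I:=\E\left[\begin{pmatrix}v_t&e_t^3\\ e_t^3&e_t^4-v_t^2\end{pmatrix}
\otimes\Y_{t-1}\Y_{t-1}^\top\right],
\]
where $\otimes$ is the Kronecker product. Define $\widehat{\bm J}$ and $\widehat{\bm I}$ by replacing $\E$, $e_t$ and $\bm\theta_0$ with $\Pn$, $\hat e_t$ and $\hat{\bm\theta}_n$. The next theorem gives the conclusions of Lemma 3.1 and Remark 3.2 of GF, with fourth moments in place of eighth moments.

\begin{theorem}\label{thm:cls}
Suppose that $\E W_{i,t,j}^4<\infty$ for every $i$ and $\E\epsilon_t^4<\infty$. Then the estimators \eqref{cls} satisfy $\hat{\bm\beta}_n\to\bm\beta_0$ a.s.\ and
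\[
\sqrt n(\hat{\bm\beta}_n-\bm\beta_0)\Rightarrow N(\bm0,\bm V),\qquad
\bm V:=\bm J^{-1}\bm I\bm J^{-1}.
\]
Moreover, $\widehat{\bm V}:=\widehat{\bm J}^{-1}\widehat{\bm I}\widehat{\bm J}^{-1}\to\bm V$ in probability.
\end{theorem}

We first check that the matrices above are well defined. Let $S_t:=1+Z_{t-1}+\dots+Z_{t-p}$ be the number of summands in \eqref{model}, and note that $|\Y_{t-1}|\le S_t$.

\begin{lemma}\label{lem:mom}
Under the assumptions of Theorem \ref{thm:cls}, $\E S_t^4$ and $\E(e_t^4S_t^2)$ are finite, and $\bm G$ is positive definite.
\end{lemma}

\begin{proof}
Given $\F_{t-1}$, the error $e_t$ is a sum of $S_t$ independent centered variables with uniformly bounded fourth moments. When its fourth power is expanded, at most $3S_t^2$ terms have non-zero mean. Hence, for a constant $c$,
\begin{equation}\label{key}
\E(e_t^4\mid\F_{t-1})\le c\,S_t^2.
\end{equation}
Both moment bounds therefore follow once $\E Z_0^4<\infty$.

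Let $x_t:=\E(Z_t^4\mid\F_0)^{1/4}$ and $y_t:=\max_{1\le i\le p}x_{t-i}$, and fix $r\in(\rho,1)$. Apply the conditional Minkowski inequality to $Z_t=\bm\mu_0^\top\Y_{t-1}+e_t$. By \eqref{key}, for $t\ge1$ and a sufficiently large non-random constant $b$,
\[
x_t\le\rho y_t+\mu_\epsilon+c^{1/4}(1+py_t)^{1/2}\le ry_t+(1-r)b.
\]
Since $x_t=Z_t$ for $t\le0$, $y_1$ is finite, and induction gives $x_t\le b+r^{t/p}y_1$ for $t>-p$. By stationarity and the conditional Jensen inequality, for every $L>0$ and $t\ge1$,
\[
\E\min(Z_0^4,L)=\E\min(Z_t^4,L)\le\E\min\{(b+r^{t/p}y_1)^4,L\}.
\]
Letting $t\to\infty$ and then $L\to\infty$ gives $\E Z_0^4\le b^4$.

Finally, suppose that $\bm a^\top\Y_{t-1}=0$ a.s.\ with $\bm a\ne\bm0$. The first non-zero coordinate of $\bm a$ has an index $i\le p$. Then $Z_{t-i}$ is a function of its past and has conditional variance zero, which we have excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cls}]
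Put
\[
\bm s_t:=\begin{pmatrix}e_t\Y_{t-1}\\ (e_t^2-v_t)\Y_{t-1}\end{pmatrix}.
\]
Lemma \ref{lem:mom} gives $\E|\bm s_t|^2<\infty$, and \eqref{cond} gives $\E(\bm s_t\mid\F_{t-1})=\bm0$ and $\E\bm s_t\bm s_t^\top=\bm I$. By (T1), $\bm G_n\to\bm G$ a.s., so $\bm G_n$ is eventually invertible.

Write $\bm\delta_n:=\hat{\bm\mu}_n-\bm\mu_0$. Then $e_t-\hat e_t=\Y_{t-1}^\top\bm\delta_n$, and hence $e_t^2-\hat e_t^2=(e_t+\hat e_t)\Y_{t-1}^\top\bm\delta_n$. The definitions \eqref{cls} thus become the exact identity
\begin{equation}\label{identity}
\begin{pmatrix}\bm G_n&\bm0\\ \bm R_n&\bm G_n\end{pmatrix}
(\hat{\bm\beta}_n-\bm\beta_0)=\Pn\bm s,\qquad
\bm R_n:=\Pn\{(e+\hat e)\Y\Y^\top\}.
\end{equation}
Since $\Pn\bm s\to\bm0$ a.s., the first row shows that $\bm\delta_n\to\bm0$ a.s. As $\E(e_t\Y_{t-1}\Y_{t-1}^\top)=\bm0$, it follows from (T1) that
\[
|\bm R_n|\le2|\Pn(e\Y\Y^\top)|+|\bm\delta_n|\,\Pn S^3\to0\quad\text{a.s.}
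\]
So the matrix in \eqref{identity} converges a.s.\ to $\bm J$. Strong consistency now follows from $\Pn\bm s\to\bm0$, and asymptotic normality from (T2).

It remains to show that $\widehat{\bm I}\to\bm I$ in probability. The terms involving $\hat{\bm\theta}_n$ are polynomials in $\hat{\bm\theta}_n$. Their coefficients are averages of monomials of degree at most four in $\Y$, so these terms converge by (T1). For the terms involving residuals, let $\Delta_n:=\max_{p<t\le n}|\hat e_t-e_t|$. Bounding the maximum by the sum gives $\Delta_n^4\le n|\bm\delta_n|^4\,\Pn S^4=O_p(1/n)$. On the event $\{\Delta_n\le1\}$ we have, for $k=3,4$,
\[
\big|\Pn\{(\hat e^k-e^k)\Y\Y^\top\}\big|\le4\Delta_n\,\Pn\{(1+|e|)^3S^2\}=o_p(1)
\]
by Lemma \ref{lem:mom}. Applying (T1) to $\Pn(e^k\Y\Y^\top)$ completes the proof.
\end{proof}

Together, the two theorems justify the test in the form in which it is used.

\begin{corollary}
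In the setting of Theorem \ref{thm:cls}, let $\bm V$ be non-singular and let $\bm\kappa$ be continuously differentiable near $\bm\mu_0$. Take $\widehat{\bm W}:=\widehat{\bm D}\widehat{\bm V}\widehat{\bm D}^\top$, where $\widehat{\bm D}$ is the derivative of $\bm\gamma$ at $\hat{\bm\beta}_n$. Then $T_n\Rightarrow\chi^2_{p+1}$ under $H_0$, and the test is consistent against $K_0$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:cls} gives $\widehat{\bm D}\to\bm D$ and $\widehat{\bm V}\to\bm V$ in probability, so Theorem \ref{thm:test} applies.
\end{proof}

\begin{remark}
Fourth moments are necessary for $\bm I$ to be finite. Indeed, its last diagonal entry is $\E(e_t^2-v_t)^2$. If this is finite, then $\E(Z_t^4\mid\F_{t-1})<\infty$ a.s. But $Z_t\ge\epsilon_t$, and $Z_t\ge W_{i,t,1}$ on the event $\{Z_{t-i}\ge1\}$, which has positive probability.
\end{remark}

\begin{remark}
GF also describe the estimators as minimizers over compact parameter sets, with the true values in the interior. By strong consistency, the unconstrained minimizers \eqref{cls} eventually lie in these sets. The two descriptions therefore agree for all large $n$, almost surely.
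\end{remark}

\appendix

\section{General model and estimation}\label{app:a}

Theorem \ref{thm:test} can also be used with the general M-estimators of GF, to which we now turn. Let $\{Z_t\}$ be any strictly stationary and ergodic process with conditional mean $m_t(\bm\eta_0)$ and conditional variance $v_t(\bm\theta_0)$. Here $m_t(\bm\eta)$, $\bm\eta\in\bm H\subset\mathbb R^d$, and $v_t(\bm\theta)$, $\bm\theta\in\bm\Theta\subset\mathbb R^{d'}$, are fixed functions of the parameter and of $(Z_{t-1},Z_{t-2},\dots)$. For given criteria $\ell_m$ and $\ell_v$, put $\bm\beta:=(\bm\eta^\top,\bm\theta^\top)^\top$ and
\[
f_t(\bm\eta):=\ell_m(Z_t,m_t(\bm\eta)),\quad
g_t(\bm\eta,\bm\theta):=\ell_v(Z_t,m_t(\bm\eta),v_t(\bm\theta)),\quad
\bm s_t(\bm\beta):=\begin{pmatrix}\partial_{\bm\eta}f_t\\ \partial_{\bm\theta}g_t\end{pmatrix}.
\]
A tilde indicates that the unobserved $Z_0,Z_{-1},\dots$ are replaced by constants. The estimator $\hat{\bm\eta}_n$ maximizes $\Pn\tilde f$ over $\bm H$, and $\hat{\bm\theta}_n$ maximizes $\Pn\tilde g(\hat{\bm\eta}_n,\cdot)$ over $\bm\Theta$. We write $\partial\bm s_t$ for the Jacobian matrix of $\bm s_t$. In this Appendix,
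\[
\bm J:=\E\,\partial\bm s_t(\bm\beta_0)=\begin{pmatrix}\bm J_m&\bm0\\ \bm J_{vm}&\bm J_v\end{pmatrix},\qquad
\bm I:=\E\,\bm s_t(\bm\beta_0)\bm s_t(\bm\beta_0)^\top=\begin{pmatrix}\bm I_m&\bm I_{mv}\\ \bm I_{mv}^\top&\bm I_v\end{pmatrix}.
\]

\begin{ass}\mbox{}
\begin{itemize}
\item[(M1)] $\bm H$ and $\bm\Theta$ are compact. Almost surely, $f_t$ and $g_t(\bm\eta_0,\cdot)$ are continuous, and $\sup_{\bm H}|\tilde f_t-f_t|+\sup_{\bm H\times\bm\Theta}|\tilde g_t-g_t|\to0$ as $t\to\infty$.
\item[(M2)] $\E f_t$ and $\E g_t(\bm\eta_0,\cdot)$ have finite maxima, attained only at $\bm\eta_0$ and $\bm\theta_0$, respectively.
\item[(M3)] For $\bm\eta$ near $\bm\eta_0$, $\sup_{\bm\theta}|g_t(\bm\eta,\bm\theta)-g_t(\bm\eta_0,\bm\theta)|\le\Lambda_t|\bm\eta-\bm\eta_0|$, where $\Lambda_t$ is a fixed integrable function of $(Z_t,Z_{t-1},\dots)$.
\item[(M4)] On an open ball $B\subset\bm H\times\bm\Theta$ around $\bm\beta_0$, $\tilde{\bm s}_t$ exists and $\bm s_t$ is continuously differentiable. Moreover, $\E\sup_B|\partial\bm s_t|<\infty$ and $\sup_B|\tilde{\bm s}_t-\bm s_t|=o(t^{-1/2})$ a.s.
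\item[(M5)] $\E(\bm s_t(\bm\beta_0)\mid\F_{t-1})=\bm0$, $\E|\bm s_t(\bm\beta_0)|^2<\infty$, and $\bm J$ is non-singular.
\item[(E)] Each point of $\bm H$ has a neighborhood $U$ in $\bm H$ with $\E\sup_Uf_t^+<\infty$. The same holds for $g_t(\bm\eta_0,\cdot)$ on $\bm\Theta$.
\end{itemize}
\end{ass}

\begin{theorem}\label{thm:M}
{\rm(i)} Under {\rm(M1)--(M3)} and {\rm(E)}, $\hat{\bm\beta}_n\to\bm\beta_0$ a.s.

{\rm(ii)} Suppose that {\rm(M4)} and {\rm(M5)} hold and that $\hat{\bm\beta}_n\to\bm\beta_0$ in probability. Then $\sqrt n(\hat{\bm\beta}_n-\bm\beta_0)\Rightarrow N(\bm0,\bm V)$ with $\bm V=\bm J^{-1}\bm I(\bm J^{-1})^\top$. In terms of $\bm C:=\bm J_{vm}\bm J_m^{-1}$, the blocks of $\bm V$ are
\begin{gather*}
\bm v_{11}=\bm J_m^{-1}\bm I_m\bm J_m^{-1},\qquad
\bm v_{12}=\bm v_{21}^\top=\bm J_m^{-1}(\bm I_{mv}-\bm I_m\bm C^\top)\bm J_v^{-1},\\
\bm v_{22}=\bm J_v^{-1}(\bm I_v+\bm C\bm I_m\bm C^\top-\bm I_{mv}^\top\bm C^\top-\bm C\bm I_{mv})\bm J_v^{-1}.
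\end{gather*}
\end{theorem}

\begin{remark}
These are the conclusions of Theorem A.1 of GF, and their conditions (B1)--(B12) and (C1)--(C13) imply (M1)--(M5). Condition (M1) follows from (B1), (B2), (B5), (C1), (C3) and (C6), and (M2) from (B3), (B4), (C4) and (C5). Condition (M3) follows from (B6), (B8), (C2) and the mean value theorem, and (M4) from (B6)--(B9) and (C7)--(C10). In (M5), the martingale property follows from (B10), (C11) and the chain rule, and the moment bound from (B12) and (C13). For non-singularity, let primes denote derivatives of $\ell_m$ in its second argument, and evaluate at $\bm\eta_0$. Since $\E(\ell_m'\mid\F_{t-1})=0$ by (B10), the chain rule and (B11) give
\[
\bm a^\top\bm J_m\bm a=\E\big\{(\bm a^\top\partial_{\bm\eta}m_t)^2\,\E(\ell_m''\mid\F_{t-1})\big\}<0\qquad(\bm a\ne\bm0).
\]
In the same way $\bm J_v$ is negative definite by (C11) and (C12). Hence the block triangular matrix $\bm J$ is non-singular.
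\end{remark}

\begin{remark}
Condition (E) holds whenever the criteria are bounded above, as they are for least squares. GF do not list it, but the monotone convergence step in their consistency proof relies on it, and the theorem is false without it. Here is an example in the spirit of \citet{ferguson82}.

Let the $Z_t$ be i.i.d.\ Poisson with mean one, and put $\pi_z:={\rm P}(Z_t=z)$. Take $m_t(\eta)=\eta$ and $v_t(\theta)=\theta$ on $\bm H=\bm\Theta=[1/2,4]$. Choose smooth functions $b_0,b_1,\ldots\ge0$, each with maximum one, with disjoint supports in $[3,4]$. Set
\[
\ell_m(z,y):=-(z-y)^2,\qquad \ell_v(z,y,w):=-(z-w)^2+b_z(w)/\pi_z.
\]
Then $\E g_t=-1-(\theta-1)^2+\sum_zb_z(\theta)$ is maximal only at $\theta_0=1$. There are no initial values, and $\ell_v$ is free of $y$, smooth in $w$, and quadratic near $w=1$. So all the conditions of GF hold.

Now take $n=\lfloor1/(20\pi_z)\rfloor$ and let $z\to\infty$. The value $z$ occurs in the sample with probability tending to $1-\exp(-1/20)$. When it does, the criterion at the peak of $b_z$ is at least $20-\max_{3\le w\le4}\Pn(Z-w)^2$, and this bound tends a.s.\ to $10$. Outside $[3,4]$ the criterion is non-positive. Hence ${\rm P}(\hat\theta_n\ge3)$ does not tend to zero, and both consistency and asymptotic normality fail.
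\end{remark}

\section{Proof of Theorem \ref{thm:M}}

One lemma handles both estimation steps as well as the Jacobian matrix. It is an elementary case of the ergodic theorem of \citet{chs03}, and we prove it directly.

\begin{lemma}\label{lem:erg}
Let $h_t(x)$ be a fixed function of $(Z_t,Z_{t-1},\dots)$ and of $x\in\mathcal X\subset\mathbb R^k$, a.s.\ continuous in $x$. Suppose that each point of $\mathcal X$ has a neighborhood $U$ with $\E\sup_Uh_t^+<\infty$. Then, almost surely,
\[
\limsup_{n\to\infty,\ y\to x}\Pn h(y)\le\E h_t(x)\qquad\text{for all }x\in\mathcal X.
\]
\end{lemma}

\begin{proof}
Choose a countable base of $\mathcal X$ consisting of such sets $U$, and apply (T1) to each $\sup_Uh_t$. Outside a single null set, the left-hand side is at most $\E\sup_Uh_t$ whenever $x\in U$. As $U$ decreases to $\{x\}$, this bound tends to $\E h_t(x)$ by continuity and monotone convergence.
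\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
(i) Let $(h_t,x_0,x_n):=(f_t,\bm\eta_0,\hat{\bm\eta}_n)$. By (M1) and the definition of the estimator, almost surely,
\begin{equation}\label{nearmax}
\Pn h(x_n)\ge\Pn h(x_0)-o(1)=\E h_t(x_0)-o(1).
\end{equation}
By Lemma \ref{lem:erg}, every cluster point $x$ of $\{x_n\}$ satisfies $\E h_t(x)\ge\E h_t(x_0)$, so $x=x_0$ by (M2). Compactness gives $\hat{\bm\eta}_n\to\bm\eta_0$ a.s. Next, by (M1) and (M3),
\[
\sup_{\bm\theta}|\Pn\tilde g(\hat{\bm\eta}_n,\bm\theta)-\Pn g(\bm\eta_0,\bm\theta)|
\le o(1)+|\hat{\bm\eta}_n-\bm\eta_0|\,\Pn\Lambda\to0\quad\text{a.s.}
\]
So \eqref{nearmax} also holds for $(h_t,x_0,x_n):=(g_t(\bm\eta_0,\cdot),\bm\theta_0,\hat{\bm\theta}_n)$, and the same reasoning gives $\hat{\bm\theta}_n\to\bm\theta_0$ a.s.

(ii) With probability tending to one, $\hat{\bm\beta}_n\in B$, and then the two first-order conditions read $\Pn\tilde{\bm s}(\hat{\bm\beta}_n)=\bm0$. By (M4) and the fundamental theorem of calculus,
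\[
o_p(n^{-1/2})=\Pn\bm s(\hat{\bm\beta}_n)=\Pn\bm s(\bm\beta_0)+\bm A_n(\hat{\bm\beta}_n-\bm\beta_0),
\]
where $\bm A_n:=\int_0^1\Pn\partial\bm s\big(\bm\beta_0+u(\hat{\bm\beta}_n-\bm\beta_0)\big)\,du$. Apply Lemma \ref{lem:erg} on $B$ to each entry of $\partial\bm s_t$ and of $-\partial\bm s_t$. It shows that, almost surely, $\Pn\partial\bm s(\bm\beta)\to\bm J$ as $n\to\infty$ and $\bm\beta\to\bm\beta_0$. Hence $\bm A_n\to\bm J$ in probability, and (M5) and (T2) give the normal limit. The block formulas follow from
\[
\bm J^{-1}=\begin{pmatrix}\bm J_m^{-1}&\bm0\\ -\bm J_v^{-1}\bm C&\bm J_v^{-1}\end{pmatrix}.\qedhere
\]
\end{proof}

\end{document}
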